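\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ip}[2]{{\langle#1,#2\rangle}}
\newcommand{\norm}[1]{{\|#1\|}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title[Reconstruction for an Arbitrary Frame]{Reconstruction from Magnitudes for an Arbitrary Frame with Few Auxiliary Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fitting a vector to the magnitudes of its coefficients in a prescribed frame is NP-hard in general. Fix $\eps>0$ and let the dimension $n$ be large. We show that every frame of $m$ vectors can be enlarged by at most $\eps n$ vectors in the real case, and $(1+\eps)n$ vectors in the complex case, so that the least-square fit of the magnitudes can be approximated within a factor $C(\eps)\sqrt{m/n}$, for all data, with polynomially many real-number operations. If the original frame does phase retrieval, every signal is then recovered stably. The new measurements come from a random matrix that works for all frames at once. It confines the vectors compatible with the data to a neighborhood of a subspace of bounded dimension, and its size is essentially optimal for this purpose. For injective real frames and small noise, two further Gauss--Newton steps attain the Cramer-Rao bound to first order.
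\end{abstract}

\maketitle

\section{Introduction}

We study the recovery of a vector $x$ in $\R^n$ or $\C^n$, up to a global phase, from noisy values of $|\ip{x}{f_1}|,\ldots,|\ip{x}{f_m}|$. The frame $\{f_1,\ldots,f_m\}$ is given to us, and we assume nothing about its structure.

Balan \cite{Bal12} considered this problem for general frames. He characterized injectivity in the real case by the positivity of a constant $a_0$, computed the Cramer-Rao lower bound, and proposed a regularized least-square iteration. In simulations with real random frames of redundancy $3$ the iteration came close to the bound. The convergence theorem in \cite{Bal12} concerns the values of the criterion, and the question of an efficient algorithm that provably finds the signal was left open.

Later guarantees rely on the way the frame is produced. PhaseLift \cite{CSV13,CL14} is stable for Gaussian frames of sufficiently large redundancy. Lattice reduction \cite{AHSS17,SZB21} needs only $n+1$ real Gaussian measurements, but requires exponentially small noise. Sparse-graph codes \cite{PYLR17} and spatial coupling \cite{CHV24} use frames designed for the decoder. For an arbitrary frame, even deciding whether the data are consistent is NP-hard \cite{FMNW14}.

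Two earlier methods build on a given linear system, and they are the closest to this paper. Polarization \cite{ABFM14} starts from a full spark frame and adds interferometric measurements along the edges of an expander. Their number is a large multiple of $n$, and stability is proved for Gaussian frames with order $n\log n$ vectors. The two-stage method \cite{BR15,IVW17} replaces $N$ linear measurements by $CN$ magnitudes of random combinations of them, where $C$ is a large constant.

We show that the computational difficulty of \emph{any} real frame in large dimension can be removed by $\eps n$ auxiliary measurements. For a complex frame $(1+\eps)n$ suffice. The loss in noise tolerance depends only on $\eps$ and on the redundancy $m/n$. The conditioning of the frame plays no role in this statement, and it enters only when one passes from the residual to the error in $x$.

Section \ref{sec2} fixes the notation and states the results. Section \ref{sec3} constructs the measurements and gives two algorithms. Section \ref{sec4} contains lower bounds on the number of measurements and the comparison with the Cramer-Rao bound. Conclusions are in section \ref{sec5}.

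\section{Background\label{sec2}}

Let $\K$ be $\R$ or $\C$, and put $\kappa=1$ in the real case and $\kappa=2$ in the complex case. Subspaces are $\K$-linear. We write $\norm{\cdot}$ for the Euclidean and the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. An \emph{isometry} is a matrix with orthonormal columns. Moduli and squares of vectors and matrices are taken entrywise. A standard Gaussian in $\C$ is circularly symmetric with $\E|g|^2=1$. The distance up to phase is
\[ D(x,x')=\min_{c\in\K,\ |c|=1}\norm{x-cx'}. \]

We identify a frame with its analysis matrix $F\in\K^{m\times n}$, which has rank $n$. The data are $b=|Fx|+e$ with an arbitrary noise vector $e$. Replacing negative entries of $b$ by zero only reduces the noise, so we take $b\geq0$. Noise on the squared magnitudes is treated in section \ref{sec4}.

Running times refer to the real-number model with arithmetic operations, comparisons, and extraction of the real roots of a polynomial at a cost polynomial in its degree. Constants $C,c$, implied constants, and exponents of running times may depend on $\eps$, but never on the dimension, the frame or the data.

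\subsection{Existing Results}

If $x\mapsto|Fx|$ is injective up to phase, then there is $\alpha>0$ with
\begin{equation}\label{eq:alpha}
\norm{|Fx|-|Fx'|}\geq\alpha D(x,x')\quad\text{for all }x,x',
\end{equation}
see \cite{BW15,CCD16}. In the real case injectivity is also equivalent \cite{Bal12} to the existence of $a_0>0$ such that
\begin{equation}\label{eq:a0}
R(x):=\sum_{i=1}^m\ip{x}{f_i}^2f_if_i^T\geq a_0\norm{x}^2I\quad\text{for all }x .
\end{equation}

The minimum of $\norm{|Fx|-b}$ cannot be approximated within any factor in polynomial time, on rational inputs, unless P$=$NP. Indeed, take the coordinate vectors together with an integer vector $w$, and $b=(1,\ldots,1,0)$. The minimum is zero exactly when $\sum_i\pm w_i=0$ for some choice of signs.

We use three results as tools.

\begin{thm}[\cite{BSU23}, building on \cite{BSS12}]\label{th:sub}
For $\eps>0$ and $n>1/\eps$, every frame $F\in\K^{m\times n}$ has a set $I$ of at most $\lceil(1+\eps)n\rceil$ rows, computable in polynomial time, such that $\norm{Fx}\leq C\sqrt{m/n}\,\norm{F_Ix}$ for all $x$.
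\end{thm}

\begin{thm}[{\cite[Section IV-C]{LV10}}]\label{th:up}
There are absolute constants $\eta<1$ and $c_*>0$ with the following property. Let $L$ be a large power of $2$, and keep each row of the orthogonal $L\times L$ Hadamard matrix independently with probability $3/4$. With probability at least $0.99$ the resulting matrix $\Phi$ satisfies $\norm{\Phi v}\leq\eta\norm{v}$ for all $v$ with at most $c_*L/\log^4L$ nonzero entries.
\end{thm}

\begin{thm}[{\cite[Theorem 3.1]{BvH16}}]\label{th:bvh}
Let $A$ be a real matrix with at most $L$ columns and independent centered Gaussian entries. If the variances are at most $\sigma_*^2$, and their sum over each row and each column is at most $1$, then $\E\norm{A}\leq3+12\sigma_*\sqrt{\log L}$.
\end{thm}

We also use basic facts on semialgebraic sets \cite{BCR98,BPR06}. Taking the closure preserves dimension, and semialgebraic maps do not increase it. The dimension of a set is at most that of its image plus the largest dimension of a fiber. A semialgebraic family of nonempty sets has a semialgebraic selection. A polynomial-size first-order formula in a bounded number of real variables can be solved in polynomial time.

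\subsection{New Reconstruction Results}

The first theorem is the main result. It applies to every frame.

\begin{thm}\label{th:frame}
Let $0<\eps<1$ and $n\geq n_0(\eps)$. To any frame $F\in\K^{m\times n}$ one can append at most $(\kappa-1+\eps)n$ random vectors so that the enlarged frame $\tilde F$ has the following properties. Write $\rho(x)=\norm{|\tilde Fx|-b}$. With probability at least $1-1/n$ we have $\norm{\tilde Fx}^2\leq(1+\eps)\norm{Fx}^2$ for all $x$, and (1) and (2) hold.
\begin{enumerate}
\item A deterministic polynomial-time algorithm returns, for every $b\geq0$, a vector $\hat x$ with
\[ \rho(\hat x)\leq C\sqrt{m/n}\ \min_x\rho(x). \]
\item If $\K=\R$, then for every $b\geq0$ and $0<\tau<1$ a randomized algorithm returns, with probability at least $2/3$, a vector $\hat x$ with
\[ \rho(\hat x)\leq C\sqrt{m/n}\,\big(\min_x\rho(x)+\tau\norm{b}\big). \]
It uses $O(n\log^5n\,\log(n/\tau))$ operations, $O(1)$ products with $\tilde F$, and $O(1)$ linear least-square solves with a fixed subframe of $F$.
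\item For each fixed $x$, with probability at least $1-2/n$, the output in (1) satisfies
\[ D(F\hat x,Fx)\leq C(m/n)\norm{e} \]
simultaneously for all data $b=|\tilde Fx|+e$.
\end{enumerate}
\end{thm}

Suppose $F$ is injective, with constant $\alpha$ in \eqref{eq:alpha}. Then (1) and the triangle inequality give, for \emph{all} signals and \emph{all} noise vectors,
\begin{equation}\label{eq:all}
D(\hat x,x)\leq C\sqrt{m/n}\ \norm{e}/\alpha .
\end{equation}
No estimator based on $F$ alone has a worst-case error smaller than a constant times $\norm{e}/\alpha$, when $\alpha$ is the best constant in \eqref{eq:alpha}. To see this, take $b$ halfway between $|Fx|$ and $|Fx'|$ for a nearly extremal pair. Thus, at bounded redundancy, a polynomial-time algorithm matches the best stability that $F$ allows, up to a constant. For the real Gaussian frames with $m=3n$ used in \cite{Bal12}, the ratio $\norm{F}/\alpha$ is bounded with high probability \cite{BCMN14}, so \eqref{eq:all} is a dimension-free guarantee. Part (3) needs no injectivity at all.

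The auxiliary measurements come from the next theorem, in which no frame appears.

\begin{thm}\label{th:univ}
Let $0<\eps<1$. There are $C$ and $k=O(\eps^{-2})$, the latter with an absolute implied constant, such that for $N\geq N_0(\eps)$ there is a random matrix $\Gamma\in\K^{p\times N}$ with
\[ p\leq(\kappa-1+\eps)N \]
and the following properties. Write $Tz=(z,\Gamma z)$. The matrix $\Gamma$ can be applied in $O(N\log^5N)$ operations. With probability at least $1-1/N$ we have $\norm{\Gamma}\leq\eps$, and (1) and (2) hold.
\begin{enumerate}
\item From any $b\geq0$ one can compute in polynomial time a subspace $E\subset\K^N$ of dimension at most $k$ such that
\begin{equation}\label{eq:E}
\dist(z,E)\leq C\norm{|Tz|-b}\quad\text{for all }z\in\K^N .
\end{equation}
\item If $\K=\R$, a randomized algorithm computes from $b\geq0$ and $0<\tau<1$ a list of at most $2^k$ vectors, in $O(N\log^5N\,\log(N/\tau))$ operations. For each $z$, with probability at least $2/3$, the list contains a vector within $C(\norm{|Tz|-b}+\tau\norm{b})$ of $z$.
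\item For each fixed $z$, with probability at least $1-2/N$, all of the above holds and
\[ D(z',z)\leq C\norm{|Tz'|-|Tz|}\quad\text{for all }z'\in\K^N . \]
\end{enumerate}
\end{thm}

Theorem \ref{th:lower} below shows that the bound on $p$ is essentially optimal for \eqref{eq:E}. One further consequence concerns underdetermined systems.

\begin{cor}\label{cor:cs}
Let $A\in\K^{N\times n}$ with $N\geq N_0(\eps)$, and let $\Sigma\subset\K^n$ be invariant under unimodular scalars. Suppose a decoder $\mathcal D$ satisfies $\norm{\mathcal D(w)-x}\leq\beta\norm{w-Ax}$ for all $x\in\Sigma$ and all $w$. Then there are at most $(\kappa+\eps)N$ random magnitude measurements with the following property. For each fixed $x\in\Sigma$, with probability at least $1-2/N$, a polynomial-time computation and one call to $\mathcal D$ give $D(\hat x,x)\leq C\beta\norm{e}$ for every noise vector $e$.
\end{cor}

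For a fixed signal, this lowers the large constant of the two-stage method to $1+\eps$ in the real case and $2+\eps$ in the complex case.

\section{Our approach: Local and Global Linearization\label{sec3}}

We split the coefficients into blocks of bounded length. A few more magnitudes confine each block to a small subspace. A global linear constraint then leaves only boundedly many degrees of freedom.

This architecture comes from coding theory. It is a concatenated code \cite{For66}, and cutting down a product of small subspaces by a subspace design is an idea of Guruswami and Xing \cite{GX13}. What we need in addition are versions over $\R$ and $\C$ that hold with linear error bounds, at every scale of the signal and the noise.

Fix the parameters
\[ r=\lceil30/\eps\rceil,\qquad d=r^2,\qquad M=\kappa(r^2+3r),\qquad k=2r^2 . \]
We assume that $d$ divides $N$. Otherwise we pad $z$ with fewer than $d$ zeros, whose magnitudes are known, and delete these coordinates from the output. Let $q$ be the least multiple of $d$ with $q\geq4N/r$. Then $q\leq N$.

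\subsection{The Local Step}

The first lemma says, quantitatively, that the entrywise modulus of a rank-$r$ matrix of coefficients cannot have rank one.

\begin{lemma}\label{lem:rank}
There are $c_0>0$ and $\Lambda\in\K^{M\times d}$, whose first $d$ rows form the identity, such that
\[ \norm{\,|\Lambda W|-bt^T}_F\geq c_0\,\sigma_r(W) \]
for all $W\in\K^{d\times r}$, $b\in\R_+^M$ and $t\in\R_+^r$. Here $\sigma_r$ is the smallest singular value.
\end{lemma}

\begin{proof}
The set $\mathcal T=\{w\in\K^{1\times r}:|w_1|=\cdots=|w_r|\}$ has real dimension $1+(\kappa-1)r$. Let $\mathcal S\subset\K^{M\times r}$ be the closure of the set of products $\Theta Y$, where every row of $\Theta$ lies in $\mathcal T$ and $Y\in\K^{r\times r}$ is arbitrary. Then $\mathcal S$ is semialgebraic and invariant under right multiplication by invertible matrices. Its dimension is at most $M+(\kappa-1)Mr+\kappa r^2$, so its codimension is at least $M(r-1)-\kappa r^2$.

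For an isometry $U\in\K^{d\times r}$ the linear map $\Lambda\mapsto\Lambda U$ is onto. Hence $\{\Lambda:\Lambda U\in\mathcal S\}$ has the same codimension as $\mathcal S$. The isometries form a set of dimension at most $\kappa dr$. So the matrices $\Lambda$ with $\Lambda U\in\mathcal S$ for some $U$ form a set of codimension at least
\[ M(r-1)-\kappa r^2-\kappa dr=\kappa(r^2-3r)>0 . \]
Choose $\Lambda$ outside this set, with an invertible top $d\times d$ block. Then $\Lambda W\notin\mathcal S$ for every $W$ of rank $r$. This property survives multiplying $\Lambda$ on the right by the inverse of its top block, so we may take that block to be the identity. By compactness, the Frobenius distance from $\Lambda U$ to $\mathcal S$ is at least some $c_0>0$ for all isometries $U$.

Now let $W$ have rank $r$, the other case being trivial. Write $W=UY$ with $U$ an isometry and $Y$ invertible. Let $\Theta_{il}$ be $b_i$ times the phase of $(\Lambda W)_{il}$, with phase $1$ at zero entries. The rows of $\Theta$ lie in $\mathcal T$, and
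\[ \norm{\Lambda W-\Theta\diag(t)}_F=\norm{\,|\Lambda W|-bt^T}_F . \]
Since $\Theta\diag(t)Y^{-1}\in\mathcal S$, we obtain
\[ c_0\leq\norm{\Lambda U-\Theta\diag(t)Y^{-1}}_F\leq\norm{\,|\Lambda W|-bt^T}_F/\sigma_r(W).\qedhere \]
\end{proof}

\begin{lemma}\label{lem:local}
For every $b\in\R_+^M$ there is an orthogonal projection $P(b)$ of rank $r$ on $\K^d$ such that
\[ \norm{v-P(b)v}\leq(r/c_0)\,\norm{|\Lambda v|-b}\quad\text{for all }v\in\K^d . \]
It can be computed from $b$ in a bounded number of operations.
\end{lemma}

\begin{proof}
Let $h(v)=\min_{t\geq0}\norm{|\Lambda v|-tb}$. This function is continuous and positively homogeneous. Put $S=\{v:h(v)\leq1\}$, which contains a neighborhood of $0$. By Lemma \ref{lem:rank}, any $r$ vectors of $S$ form a matrix $W$ with $\sigma_r(W)\leq\sqrt r/c_0$.

For $s>0$ let $S_s$ be the part of $S$ in the closed ball of radius $s$. Choose $w_1,\ldots,w_{r-1}\in S_s$ with maximal Gram determinant, and let $V_s$ be their span. Let $v\in S_s$ be at distance $a>0$ from $V_s$, and put $W=(w_1,\ldots,w_{r-1},v)$. The distance from a column of $W$ to the span of the others is the volume spanned by all $r$ columns divided by the volume spanned by the others. By maximality this ratio is at least $a$. The diagonal entries of $(W^*W)^{-1}$ are the inverse squares of these distances. Therefore $\sigma_r(W)^{-2}\leq r/a^2$, which gives $a\leq r/c_0$.

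Let $s\to\infty$ along a sequence for which $V_s$ converges to a subspace $V$. Then $\dist(v,V)\leq r/c_0$ on $S$. By homogeneity $\dist(v,V)\leq(r/c_0)h(v)$ for all $v$. Enlarge $V$ to dimension $r$ and use $h(v)\leq\norm{|\Lambda v|-b}$.

Finally, the pairs $(b,P)$ with the required property form a fixed semialgebraic set, with a nonempty fiber over each $b$. Take a semialgebraic selection $b\mapsto P(b)$. A cylindrical decomposition of its graph, computed once, evaluates it with boundedly many operations.
\end{proof}

\subsection{The Global Step}

We need a $q\times N$ matrix $G$ that acts like a Gaussian matrix on subspaces of dimension $k$. To make it fast we follow a spreading transform by a sparse Gaussian matrix, as in \cite{AC09}.

Let $L$ be the power of $2$ with $2N\leq L<4N$. By Theorem \ref{th:up} there is a matrix $\Phi$ as described there, with at least $N$ rows. Transposing $N$ of its rows gives a real isometry $Z$ of size $L\times N$ such that
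\begin{equation}\label{eq:spread}
\norm{(Zz)_J}\leq\eta\norm{z}\quad\text{whenever }|J|\leq s_0:=c_*L/\log^4L .
\end{equation}
Let $\Delta=\lceil C_1\log^5L\rceil$, where $C_1=C_1(r)$ is large. By Hoeffding's inequality, a random set $S\subset\mathbb Z/L\mathbb Z$ of size $\Delta$ satisfies, with probability at least $1-4/L$,
\begin{equation}\label{eq:bias}
\Big|\frac1\Delta\sum_{s\in S}e^{2\pi\mathrm is\xi/L}\Big|^2\leq\frac{8\log L}{\Delta}\quad\text{for all }\xi\neq0 .
\end{equation}
We fix $Z$ and $S$ with these properties. Drawing them at random succeeds with probability at least $0.98$ when $N$ is large.

Let $A\in\K^{q\times L}$ have independent centered Gaussian entries of variance $1/\Delta$ at the positions $(i,i+s)$ with $s\in S$, and zeros elsewhere. Put $G=AZ$. Both $G$ and $G^*$ can be applied in $O(N\log^5N)$ operations. Apply Theorem \ref{th:bvh} and Gaussian concentration, separately to the real and imaginary parts if $\K=\C$. For large $N$ this gives
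\begin{equation}\label{eq:normG}
\Pr(\norm{G}>8)\leq2e^{-\Delta/2}.
\end{equation}

\begin{lemma}\label{lem:rows}
There is an absolute constant $\gamma>0$ with the following property. For a fixed isometry $X$ with $N$ rows and at most $k$ columns, the rows of $GX$ are independent centered Gaussian vectors, and at least $7q/8$ of them have covariance at least $(\gamma/N)I$.
\end{lemma}

\begin{proof}
Let $\zeta_l$ be the rows of $ZX$, so that $\sum_l\norm{\zeta_l}^2\leq k$. Put $\phi(l)=\zeta_l^*\zeta_l$ if $\norm{\zeta_l}^2\leq k/s_0$, and $\phi(l)=0$ otherwise. Fewer than $s_0$ rows are discarded. By \eqref{eq:spread} the average $\bar\phi$ of $\phi$ is at least $(1-\eta^2)I/L$. Also $\sum_l\norm{\phi(l)}_F^2\leq k^2/s_0$.

Row $i$ of $GX$ has covariance at least $\phi_i:=\Delta^{-1}\sum_{s\in S}\phi(i+s)$. By Parseval's identity and \eqref{eq:bias},
\[ \sum_i\norm{\phi_i-\bar\phi}_F^2\leq\frac{8k^2\log L}{\Delta s_0}. \]
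So the number of $i$ with $\norm{\phi_i-\bar\phi}_F>(1-\eta^2)/(2L)$ is at most an absolute constant times $k^2L\log^5L/\Delta$. Since $q\geq L/r$, this is at most $q/8$ when $C_1$ is large. For the other rows $\phi_i\geq(1-\eta^2)I/(2L)$. Take $\gamma=(1-\eta^2)/8$.
\end{proof}

Split $\K^{N+q}$ into blocks of length $d$. A \emph{block projection} is a direct sum of orthogonal projections of rank $r$, one on each block. For a block projection $P$ define
\[ \mathcal L_Pz=(I-P)(z,Gz). \]

\begin{lemma}\label{lem:global}
There is $\delta=\delta(r)>0$ such that, outside an event of probability $e^{-N}$, the following holds. If $\norm{G}\leq8$, then for every block projection $P$ the matrix $\mathcal L_P$ has fewer than $k$ singular values in $[0,\delta]$.
\end{lemma}

\begin{proof}
Suppose $\norm{G}\leq8$ and the conclusion fails for some $P$. Write $P=UU^*\oplus U'U'^*$, where $U$ and $U'$ are block diagonal isometries with $d\times r$ blocks, of sizes $N\times(N/r)$ and $q\times(q/r)$. There is an isometry $X\in\K^{N\times k}$ such that, with $Y=U^*X$,
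\[ \norm{X-UY}\leq\delta,\qquad\norm{(I-U'U'^*)GX}\leq\delta . \]

Take $\delta$-nets in operator norm for the $d\times r$ isometries and for the $(N/r)\times k$ contractions. They give approximations $\tilde U,\tilde U',\tilde Y$. Since $N\leq rq/4$ and $k=2r^2$, we have $r(N+q)\leq kq/4$ and $kN/r\leq kq/4$. So the number of possible triples is at most
\[ (3/\delta)^{\kappa r(N+q)+\kappa kN/r}\leq(3/\delta)^{\kappa kq/2}. \]
For each pair $(\tilde U,\tilde Y)$ fix in advance an isometry $\tilde X$ within $3\delta$ of $\tilde U\tilde Y$, if one exists. For the pair at hand one does, and $\norm{X-\tilde X}\leq6\delta$. With $\tilde P=\tilde U'\tilde U'^*$ we get
\begin{equation}\label{eq:net}
\norm{(I-\tilde P)G\tilde X}\leq\delta+16\delta+48\delta=65\delta .
\end{equation}

We bound the probability of \eqref{eq:net} for a fixed triple. Let $V\subset\ker\tilde P$ consist of the vectors supported on the good rows given by Lemma \ref{lem:rows} for $\tilde X$. Then $\dim V\geq7q/8-q/r\geq3q/4$. The projection of $G\tilde X$ onto $V$ is distributed as $\sqrt{\gamma/N}$ times a standard Gaussian $\dim V\times k$ matrix, plus an independent matrix. By \eqref{eq:net} its Frobenius norm is at most $65\delta\sqrt k$.

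A standard Gaussian vector in $\K^j$ lies in a given ball of radius $t\sqrt j$ with probability at most $(\sqrt e\,t)^{\kappa j}$. As $N/\dim V\leq r/3$, the probability of \eqref{eq:net} is at most $(C_2\sqrt r\,\delta)^{3\kappa kq/4}$, where $C_2$ is absolute and $\delta$ is small. The union bound over all triples is
\[ (9C_2^3r^{3/2}\delta)^{\kappa kq/4}. \]
Choose $\delta$ so that the base is at most $1/e$, and note that $kq/4\geq N$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $E_0\subset\K^N$ be a fixed subspace of dimension at most $k$. Outside an event of probability $Ce^{-cN}$, the bound $\norm{G}\leq8$ implies
\[ D(u,v)\leq C\norm{|Gu|-|Gv|}\quad\text{for all }u,v\in E_0 . \]
\end{lemma}

\begin{proof}
Let $X$ be an isometry with range $E_0$, and let $g_i$ be the rows of $GX$. For Hermitian $Y$ put $\Psi(Y)=\sum_i|g_iYg_i^*|$.

A nonzero Hermitian form of a standard Gaussian vector $g$ is almost surely nonzero. By compactness there is $c_1(k)>0$ with $\Pr(|gYg^*|\geq c_1\norm{Y}_F)\geq1/2$ for all $Y$. If $g_i$ has covariance $\Sigma_i\geq(\gamma/N)I$, apply this to $\Sigma_i^{1/2}Y\Sigma_i^{1/2}$. It follows that $|g_iYg_i^*|\geq c_1\gamma\norm{Y}_F/N$ with probability at least $1/2$. By Lemma \ref{lem:rows} and Hoeffding's inequality, for fixed $Y$ this holds for at least $q/4$ rows, except with probability $e^{-cN}$. In that case $\Psi(Y)\geq2c_2\norm{Y}_F$, with $c_2=c_1\gamma/(2r)$.

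If $\norm{G}\leq8$, then $\Psi$ is a seminorm with $\Psi(Y)\leq64k\norm{Y}_F$. A net of bounded size therefore gives $\Psi(Y)\geq c_2\norm{Y}_F$ for all $Y$. For $u,v\in E_0$ we obtain
\[ c_2\norm{uu^*-vv^*}_F\leq\norm{|Gu|^2-|Gv|^2}_1\leq8(\norm{u}+\norm{v})\,\norm{|Gu|-|Gv|}. \]
Choose the phase of $v$ so that $\ip{u}{v}\geq0$. Then $\norm{u-v}\norm{u+v}\leq\sqrt2\norm{uu^*-vv^*}_F$ and $\sqrt2\norm{u+v}\geq\norm{u}+\norm{v}$. The claim follows.
\end{proof}

\subsection{The Auxiliary Measurements}

Let $v_1,v_2,\ldots$ be the blocks of $(z,Gz)$, and put
\[ T_0z=(\Lambda v_1,\Lambda v_2,\ldots). \]
Let $G'$ be an independent copy of $G$. Since $\Lambda$ contains the identity, the vector $(T_0z,G'z)$ equals $(z,\Gamma_0z)$ after a permutation. The number of rows of $\Gamma_0$ is
\[ \kappa(1+3/r)(N+q)-N+q\leq(\kappa-1)N+22N/r+4d . \]
For large $N$ this is at most $(\kappa-1+\eps)N$, also after padding.

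By \eqref{eq:normG} and Lemma \ref{lem:global}, with probability at least $1-1/N$ we have $\norm{G},\norm{G'}\leq8$ and the conclusion of Lemma \ref{lem:global} holds. We work on this event. Put $\Gamma=\theta\Gamma_0$ with $\theta=\eps/(9\norm{\Lambda}+8)$, so that $\norm{\Gamma}\leq\eps$. The decoder divides the auxiliary data by $\theta$. This multiplies residuals by at most $1/\theta$, so we may argue with $\Gamma_0$.

\begin{proof}[Proof of Theorem \ref{th:univ}, parts (1) and (3)]
Let $b_j$ be the data for the block $\Lambda v_j$, and put $P=\bigoplus_jP(b_j)$. By Lemma \ref{lem:local}, for every $z$,
\begin{equation}\label{eq:Lz}
\norm{\mathcal L_Pz}\leq(r/c_0)\Big(\sum_j\norm{|\Lambda v_j|-b_j}^2\Big)^{1/2}.
\end{equation}
Let $E$ be spanned by the right singular vectors of $\mathcal L_P$ with singular value at most $\delta$. By Lemma \ref{lem:global} we have $\dim E<k$. Also $\dist(z,E)\leq\norm{\mathcal L_Pz}/\delta$. This proves (1).

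For (3), let $E_0$ be the subspace produced from the exact data $|T_0z|$. It contains $z$ and is independent of $G'$. Apply Lemma \ref{lem:fixed} to $G'$ and $E_0$. Given $z'$, let $z''$ be its projection onto $E_0$. Then $\norm{z'-z''}\leq C\norm{|T_0z'|-|T_0z|}$ by \eqref{eq:Lz}, and
\[ D(z'',z)\leq C\norm{|G'z''|-|G'z|}\leq C\big(\norm{|G'z'|-|G'z|}+8\norm{z'-z''}\big). \]
Adding the two bounds proves (3).
\end{proof}

Now let $F$ be a frame. Choose $I$ by Theorem \ref{th:sub} and $\Gamma$ by Theorem \ref{th:univ}, both with $\eps/4$ in place of $\eps$, and with $N=|I|$. Define
\[ \tilde Fx=(Fx,\Gamma F_Ix). \]
For large $n$ this appends at most $(\kappa-1+\eps)n$ vectors, and $\norm{\tilde Fx}^2\leq(1+\eps)\norm{Fx}^2$. Moreover
\begin{equation}\label{eq:K}
\norm{\tilde Fx}\leq K\norm{F_Ix},\qquad K=C\sqrt{m/n}.
\end{equation}
The data for $\tilde F$ include data for $Tz$ with $z=F_Ix$.

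\subsection{First Algorithm}

This algorithm is deterministic and applies to both fields.

\smallskip
{\bf Input data}: the frame $\tilde F$ and measurements $b\geq0$.

{\bf Steps}:
\begin{enumerate}
\item Compute the block projection $P$ from the data for $TF_I$.
\item Compute $E$ from the small singular values of $\mathcal L_P$, and put $\mathcal E=F_I^\dagger E$.
\item Minimize over $x\in\mathcal E$ the function
\[ g(x)=\sum_i\frac{(|(\tilde Fx)_i|^2-b_i^2)^2}{|(\tilde Fx)_i|^2+b_i^2}, \]
where a term with $b_i=0$ means $|(\tilde Fx)_i|^2$.
\end{enumerate}

{\bf Output}: a minimizer $\hat x$.

\begin{proof}[Proof of Theorem \ref{th:frame}, parts (1) and (3), and of Corollary \ref{cor:cs}]
Comparing terms gives $\rho^2\leq g\leq2\rho^2$. On $\mathcal E$ the function $g$ is coercive and rational, of degree $O(m)$ in at most $2k$ real variables, with a positive denominator. So a minimizer exists and is found in polynomial time.

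Given any $x$, let $w$ be the projection of $F_Ix$ onto $E$, and put $x'=F_I^\dagger w\in\mathcal E$. Since $F_IF_I^\dagger$ is the orthogonal projection onto the range of $F_I$, we get from \eqref{eq:E} and \eqref{eq:K}
\begin{equation}\label{eq:lift}
\rho(x')\leq\rho(x)+K\norm{F_I(x'-x)}\leq\rho(x)+K\norm{w-F_Ix}\leq(1+CK)\rho(x).
\end{equation}
As $\rho(\hat x)\leq\sqrt2\rho(x')$, part (1) follows.

For part (3), apply Theorem \ref{th:univ}(3) to $z=F_Ix$. It gives
\[ D(F\hat x,Fx)\leq K\,D(F_I\hat x,F_Ix)\leq CK(\rho(\hat x)+\rho(x))\leq CK^2\norm{e}. \]

For the corollary, apply part (3) to the standard basis of $\K^N$ and the signal $Ax$. The output $\hat z$ satisfies $\norm{\hat z-A(cx)}\leq C\norm{e}$ for some $|c|=1$. Return $\mathcal D(\hat z)$.
\end{proof}

One may also let $I$ be the whole frame. This costs $(\kappa-1+\eps)m$ auxiliary vectors and removes the factors involving $m/n$ from the error bounds.

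\subsection{Second Algorithm}

In the real case the singular value decomposition can be replaced by power iteration, and the final minimization by guessing $k$ signs. Random coordinates are used in a similar way for list decoding in \cite{KRSW18}. We select them by volume sampling \cite{DRVW06}.

\smallskip
{\bf Input data}: the real frame $\tilde F$, measurements $b\geq0$, and an accuracy $\tau$.

{\bf Steps}:
\begin{enumerate}
\item Compute $P$ as before, and put $H=I-\mathcal L_P^T\mathcal L_P/100$.
\item Draw a standard Gaussian matrix $\Omega\in\R^{N\times k}$. For $t=\lceil C\log(N/\tau)\rceil$, compute an isometry $U$ with the same range $E$ as $H^t\Omega$.
\item Draw a set $J$ of $k$ coordinates with probability $\det(U_J)^2$.
\item List the at most $2^k$ vectors $w\in E$ whose coordinates in $J$ have exactly the measured magnitudes.
\end{enumerate}

{\bf Output}: among the vectors $F_I^\dagger w$, one with the least residual $\rho$.

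\begin{proof}[Proof of part (2) of Theorems \ref{th:univ} and \ref{th:frame}]
Step 1 takes $O(N)$ operations, since $H$ is only applied and never formed. Each product with $H$ takes $O(N\log^5N)$ operations. Step 3 takes $O(Nk^2)$ operations by the sequential sampler of \cite{HKPV06}. This gives the stated running times.

We have $\norm{\mathcal L_P}^2\leq65$, so $H$ is positive definite. Let the columns of the isometry $V$ be the top $k$ eigenvectors of $H$. By Lemma \ref{lem:global}, $H\leq1-\delta^2/100$ on their orthogonal complement. Let $E_*$ be spanned by the right singular vectors of $\mathcal L_P$ with singular value at most $\delta/2$. It lies in the range of $V$, and $H\geq1-\delta^2/400$ on it.

The matrix $V^T\Omega$ is a standard Gaussian $k\times k$ matrix. Hence, for large $N$, we have $\norm{\Omega}\norm{(V^T\Omega)^{-1}}\leq N^3$ with probability at least $0.99$. For $v\in E_*$ put
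\[ u=H^t\Omega(V^T\Omega)^{-1}V^TH^{-t}v\in E . \]
Then $V^Tu=V^Tv$, and so
\[ \norm{u-v}\leq N^3\Big(\frac{1-\delta^2/100}{1-\delta^2/400}\Big)^t\norm{v}\leq\tau\norm{v}. \]
Therefore $\dist(z,E)\leq2\norm{\mathcal L_Pz}/\delta+\tau\norm{z}$ for all $z$. Write $\varrho=\norm{|Tz|-b}$, where $b$ now denotes the data for $T$. By \eqref{eq:Lz} and $\norm{z}\leq\norm{b}+\varrho$, the projection $z'$ of $z$ onto $E$ satisfies
\[ \norm{z-z'}\leq C\varrho+\tau\norm{b}. \]

Give the $N$ measured magnitudes of $z$ the signs of $z'$, and call the resulting vector $z'+a$. Then $\norm{a}\leq\varrho+\norm{z-z'}$. The list contains $w=z'+UU_J^{-1}a_J$. Let $U^{(l)}$ be $U$ with its $l$th column replaced by $a$. Cramer's rule, the Cauchy--Binet formula and Hadamard's inequality give
\[ \E\norm{w-z'}^2\leq\sum_{l=1}^k\sum_J\det(U^{(l)}_J)^2=\sum_{l=1}^k\det(U^{(l)T}U^{(l)})\leq k\norm{a}^2 . \]
Thus $\norm{w-z'}\leq2\sqrt k\norm{a}$ with probability at least $3/4$. This proves Theorem \ref{th:univ}(2).

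For Theorem \ref{th:frame}(2), take $z=F_Ix$ with $x$ a minimizer of $\rho$, and use the first two inequalities of \eqref{eq:lift} with this $w$.
\end{proof}

\section{The Lower Bounds\label{sec4}}

\subsection{The Number of Auxiliary Measurements}

In Theorem \ref{th:univ}(1), the term $\eps N$ cannot be replaced by $o(N)$ with bounded constants in the real case. The leading term $N$ cannot be reduced in the complex case. Neither statement involves running time.

\begin{thm}\label{th:lower}
Let $\Gamma\in\K^{p\times N}$ and $C\geq1$. Suppose that for every $b\geq0$ some subspace $E$ of dimension at most $k$ satisfies \eqref{eq:E}.
\begin{enumerate}
\item If $\K=\C$, then $p\geq N-k$.
\item If $\K=\R$ and $\norm{\Gamma}\leq1$, then $p\log(9C)\geq3N/8-k\log9$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The map $z\mapsto|\Gamma z|$ on the torus $|z_1|=\cdots=|z_N|=1$ has a fiber of real dimension at least $N-p$. By \eqref{eq:E} this fiber lies in a subspace $E$ of dimension at most $k$. Some $k$ coordinates determine a vector of $E$, so the fiber embeds in a torus of dimension $k$.

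(2) For $z\in\{\pm1\}^N$ the vector $\Gamma z$ lies in the ball of radius $\sqrt N$. Cover this ball by at most $(9C)^p$ balls of radius $\sqrt N/(4C)$. One of them, with center $v$, receives a fraction at least $(9C)^{-p}$ of the sign vectors. By \eqref{eq:E} with $b=(1,\ldots,1,|v|)$, these sign vectors lie within $\sqrt N/4$ of one subspace $E$.

Hence each of them is within $\sqrt N/2$ of one of at most $9^k$ net points $w\in E$, and so satisfies $\ip{z}{w/\norm{w}}\geq\sqrt{3N}/2$. By Hoeffding's inequality $(9C)^{-p}\leq9^ke^{-3N/8}$.
\end{proof}

\subsection{The Cramer-Rao Bound}

We return to the real model of \cite{Bal12}, where the noise is added to the squared magnitudes:
\[ y=|\tilde Fx|^2+\nu . \]
For independent Gaussian noise of variance $\sigma^2$, the Cramer-Rao bound of the original frame $F$ is $\frac{\sigma^2}{4}R(x)^{-1}$, with $R$ as in \eqref{eq:a0}.

Let $u_0$ be the output of the first algorithm for the data $b_i=\sqrt{\max(y_i,0)}$. With $Q=\sum_{i\leq m}y_if_if_i^T$, perform two Gauss--Newton steps
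\begin{equation}\label{eq:GN}
u_{j+1}=\tfrac12\big(u_j+R(u_j)^{-1}Qu_j\big),\qquad j=0,1 .
\end{equation}
Each step averages the current point with the unregularized update of \cite{Bal12}. Refining a preliminary estimate in this way is a classical device in statistics. The point here is that the preliminary estimate is available for every injective frame.

\begin{thm}\label{th:crlb}
Let $F$ be a real frame satisfying \eqref{eq:a0}, normalized so that $\norm{F}\leq1$, and let $\tilde F$ satisfy Theorem \ref{th:frame}(1). Let $x\neq0$ and $\omega=(m/n)\norm{\nu}_1/\norm{x}^2$. If $\omega\leq ca_0^{3/2}$, then for one choice of sign
\[ \norm{\pm u_2-x-\xi}\leq Ca_0^{-7/2}\omega^2\norm{x},\qquad\xi=\tfrac12R(x)^{-1}\sum_{i=1}^m\nu_i\ip{x}{f_i}f_i . \]
For $\nu\sim\mathcal N(0,\sigma^2I)$, the vector $\xi$ is centered Gaussian with covariance exactly $\frac{\sigma^2}{4}R(x)^{-1}$.
\end{thm}

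\begin{proof}
By scaling take $\norm{x}=1$. Note that $a_0\leq1$. Since $(b_i-|(\tilde Fx)_i|)^2\leq|\nu_i|$, Theorem \ref{th:frame}(1) gives $\norm{|Fu_0|-|Fx|}\leq C\sqrt\omega$. The map \eqref{eq:GN} is odd, so we may assume $\ip{u_0}{x}\geq0$. By \eqref{eq:a0},
\[ \sqrt{a_0}\,\norm{u_0-x}\norm{u_0+x}\leq\norm{(Fu_0)^2-(Fx)^2}\leq C\sqrt\omega . \]
Hence $\norm{u_0-x}\leq C\sqrt{\omega/a_0}\leq1/2$.

Put $A_u=2\diag(Fu)F$, and let $\nu'$ consist of the first $m$ entries of $\nu$. Then $A_u^TA_u=4R(u)$ and $\xi=A_x^\dagger\nu'$, which gives the covariance of $\xi$. If $\norm{u-x}\leq1/2$, then $\norm{A_u^\dagger}\leq a_0^{-1/2}$. Expanding the square in \eqref{eq:GN} gives
\[ u_{j+1}-x=A_{u_j}^\dagger\big((F(u_j-x))^2+\nu'\big). \]
Therefore $h:=\norm{u_1-x}\leq Ca_0^{-3/2}\omega\leq1/2$. Next, $\norm{A_{u_1}-A_x}\leq2h$, and
\[ A_u^\dagger-A_x^\dagger=-A_u^\dagger(A_u-A_x)A_x^\dagger+(A_u^TA_u)^{-1}(A_u-A_x)^T(I-A_xA_x^\dagger). \]
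It follows that $\norm{A_{u_1}^\dagger-A_x^\dagger}\leq4h/a_0$. We conclude that
\[ \norm{u_2-x-\xi}\leq a_0^{-1/2}h^2+4h\omega/a_0\leq Ca_0^{-7/2}\omega^2 .\qedhere \]
\end{proof}

For a unit signal and Gaussian noise we have $\E\omega\leq2m^2\sigma$ and $\E\norm{\xi}^2\geq\sigma^2/4$. So the remainder is $o(\sigma)$ in probability as soon as $\sigma=o(a_0^{7/2}m^{-4})$. Thus the Cramer-Rao bound of $F$ is attained to first order, in polynomial time, at a signal-to-noise ratio polynomial in $m$ and $1/a_0$.

\section{Conclusions\label{sec5}}

In large dimension, every real frame is $\eps n$ vectors away from one whose magnitudes can be fitted efficiently, and every complex frame is $(1+\eps)n$ vectors away. The approximation factor depends only on $\eps$ and the redundancy. For injective frames this gives stable recovery of all signals, and in the real case it gives first-order Cramer-Rao performance at small noise.

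The results are theoretical. The constant in Lemma \ref{lem:rank} comes from compactness, we have not estimated it, and we report no simulations. The auxiliary vectors are combinations of the given ones and need not share their physical structure. Theorem \ref{th:lower} concerns measurements that work for all coefficient vectors. It leaves open whether $\eps n$ auxiliary vectors suffice for every stable complex frame.

\end{document}
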